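\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\eop}{\hspace{0.4cm}$\blacksquare$\medskip}

\begin{document}

\title{The limits of bare simulation: sharp query bounds for the maximization of separable distances over convex sets}
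\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bare simulation method of Broniatowski and Stummer estimates the constrained maximum of a directed distance on $\R^K$ from $L$ membership tests, and it converges for each fixed $K$. We determine how accurate any randomized method can be on compact convex constraint sets if it makes $L$ queries, each a membership test or a linear maximization. For separable distances built from a convex generator $\varphi$ with a single zero, and for $K\to\infty$ with $3K\le L\le e^{o(K)}$, the best worst-case approximation factor is $(\kappa(\varphi)+o(1))K/\log L$. The lower bound allows both kinds of queries; the matching estimator uses linear maximizations. The constant $\kappa(\varphi)$ is the value of a one-dimensional problem, and its largest possible value is $1+\log2$. For the power divergences of order at most $1$ and for the Jensen--Shannon divergence, asymptotically hardest instances are formed from the bare-simulation weights themselves, and the same constants hold on the probability simplex. In particular, $\kappa\approx0.5802$ for the Kullback--Leibler distance, $\kappa=1$ for its reverse and for the Itakura--Saito distance, and $\kappa=1/2$ for the Pearson and Neyman divergences. For weighted $\ell_r$-distances with $1\le r\le2$, the best factor in the same regime is $(1+o(1))\sqrt{K/(2\log L)}$.
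\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} two papers \cite{BS1}, \cite{BS2}, Broniatowski \& Stummer developed the \textit{bare simulation (BS) method} for optimizing a directed distance $\Phi$ over a constraint set $\bO\subset\R^K$. The first paper treats minima of certain $\varphi$-divergences $D_\varphi(\bQ,\bP)=\sum_kp_k\varphi(q_k/p_k)$. The second one reaches general continuous distances, and it adds the \textit{maximum} $\Phi(\bO):=\max_{\bQ\in\bO}\Phi(\bQ)$ and the maximizers.

Their maximization has three steps. \textit{First}, one chooses a base divergence $D$ whose generator is the Cram\'er transform of a random weight $W$. \textit{Second}, one forms a random vector $\boldsymbol\xi_n\in\R^K$ from block sums of $n$ independent weights, and simulates $L$ copies of it. \textit{Third}, one tests which copies lie in $\bO$, and returns either the best of these or the number
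\begin{equation}\label{eq:BS}
\frac1n\log\frac1L\sum_{i=1}^L\exp\Big(n\big(D(\boldsymbol\xi_n^{(i)})+\Phi(\boldsymbol\xi_n^{(i)})\big)\Big)\,1_{\bO}(\boldsymbol\xi_n^{(i)}).
\end{equation}
A speed-up version centres the simulation at an interior point of $\bO$. The construction is the same in every dimension, and convergence is shown for fixed $K$ as $L\to\infty$ and then $n\to\infty$ \cite[Section XII]{BS2}.

This leaves open what a \textit{given} number $L$ of replications can achieve when $K$ is large, and how much could be gained from better weights, a better centre or a different estimator. We study this for convex $\bO$. The distances considered are

\begin{itemize}
\item $\varphi$-divergences, whether or not $\varphi$ is smooth or a Cram\'er transform;
\item separable ordinary and scaled Bregman distances;
\item weighted $\ell_r$-distances with $1\le r<\infty$, including the total variation distance.
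\end{itemize}

The closest earlier work concerns the last class. For polynomially many oracle calls, Brieden, Gritzmann, Kannan, Klee, Lov\'asz \& Simonovits \cite{BGKKLS} showed that the best factor for maximizing the $\ell_r$-norm over a convex body has order $(K/\log K)^{1/r}$ if $r\ge2$, and order at least $(K/\log K)^{1/2}$ if $r\le2$. The latter order is attained by randomized algorithms of Khot \& Naor \cite{KN} for $r=1$ and of Hou \& So \cite{HS} for $1<r<2$. For $r=2$, the leading constant follows from standard estimates for spherical caps. We know of no earlier determination of the constant for other $r$, and of no corresponding result for general divergences.

We use several known ideas. Hiding a random vertex outside a ball is the lower-bound technique of \cite{BGKKLS}. Searching within a small set of coordinates goes back to Kochol \cite{Ko}, and random signs are used in \cite{KN}. The mean of a Cram\'er transform is known to govern thresholds for random polytopes, see Dyer, F\"uredi \& McDiarmid \cite{DFM} and Brazitikos, Giannopoulos \& Pafis \cite{BGP}. Our Lemma \ref{lem:dual} is a quantitative relative of the duality between bounds on moment generating functions and mixtures of exponentials, see e.g.\ Larsson, Ramdas \& Ruf \cite{LRR}.

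All asymptotic results below refer to the regime
\begin{equation}\label{eq:regime}
K\to\infty,\qquad L\ge3K,\qquad \frac{\log L}{K}\to0 .
\end{equation}
The paper has three goals:

\begin{enumerate}
\item[(G1)] to prove a lower bound on the approximation factor which holds for all $K$ and $L$, and for every method that accesses $\bO$ by membership tests and linear maximizations;
\item[(G2)] to attain this bound in the regime \eqref{eq:regime}, leading constant included, by maximizing simulated linear functions;
\item[(G3)] to evaluate the constant for the power divergences of order $\gamma\le1$ and related generators, by showing that the BS weights are extremal.
\end{enumerate}

Section \ref{sec:paradigm} sets up the query model. Section \ref{sec:general} states the general result on (G1) and (G2), and Section \ref{sec:weights} deals with (G3). Section \ref{sec:simplex} treats the probability simplex, and Section \ref{sec:lr} the $\ell_r$-distances. The optimal estimator is constructed in Section \ref{sec:estim}. The proofs are collected in Appendix \ref{app}.

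\section{A Finite-Budget Maximization Paradigm}\label{sec:paradigm}

We write $\Pi$ for probability and $\E$ for expectation. Logarithms are natural.

\begin{definition}\label{def:gen}
(a) A \textit{generator} is a lower semicontinuous convex function $\varphi:\R\to[0,\infty]$ with exactly one zero, which lies in the interior of $\dom\varphi:=\{\varphi<\infty\}$. A \textit{minorant} of $\varphi$ is an affine function $\ell\le\varphi$.\\
(b) Let $\F$ be a non-empty family of generators. An \textit{$\F$-distance} on $\R^K$ is a function
\begin{equation}\label{eq:Phi}
\Phi(\bQ)=\sum_{k=1}^Kw_k\,\varphi_k\Big(\frac{q_k}{p_k}\Big),\qquad \varphi_k\in\F,\quad w_k>0,\quad p_k>0 .
\end{equation}
\end{definition}

A generator has compact sublevel sets and is continuous on every compact subset of its domain. The choice $\F=\{\varphi\}$ and $w_k=p_k$ gives the $\varphi$-divergences. Scaled Bregman distances arise when $\F$ consists of functions $t\mapsto\varphi(t)-\varphi(u)-\varphi'(u)(t-u)$, cf.\ \cite[Section IV]{BS2}.

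\begin{definition}\label{def:method}
A \textit{constraint set} is a non-empty compact convex set $\bO\subset\dom\Phi$. A \textit{membership query} asks whether a given point lies in $\bO$. A \textit{linear query} specifies $\bh\in\R^K$ and receives some maximizer of $\langle\bh,\cdot\rangle$ over $\bO$. An \textit{$L$-method} is a randomized, possibly adaptive procedure which knows $\Phi$, makes at most $L$ queries of these two kinds, and returns a number $\widehat\Phi$. It \textit{attains the factor} $\rho$ if
\[
\Pi\big[\,\Phi(\bO)/\rho\le\widehat\Phi\le\Phi(\bO)\,\big]\ge\tfrac23
\]
for every constraint set and every rule for breaking ties in the linear queries. Let $\rho(\Phi,L)$ be the infimum of the attainable factors, and let $\rho_\F(K,L)$ be its supremum over all $\F$-distances on $\R^K$.
\end{definition}

\begin{remark}
(a) The naive and speed-up estimators of maxima in \cite[Sections XII and XIII]{BS2} are $L$-methods which use only membership queries. This is so for every $n$, base divergence and centre.\\
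(b) The speed-up estimators need an interior point of $\bO$. All sets in our lower bounds have the zero of $\Phi$ as an interior point (relatively interior in Section \ref{sec:simplex}), so this point may be given to the method. Being convex, they also satisfy the regularity assumption of \cite{BS2}.\\
(c) An estimator which may err by a factor $a$ in both directions attains the factor $a^2$ after division by $a$.
\end{remark}

\section{Finite-Budget Maximization of General Separable Distances}\label{sec:general}

The BS weights are defined by the \textit{equality} of their Cram\'er transform with a multiple of the generator \cite[Condition 5]{BS2}. Our constant comes from the corresponding \textit{inequality}, which makes sense for every generator.

\begin{definition}\label{def:kappa}
Let $f$ be a generator and $\varepsilon\ge0$. A real random variable $T$ is \textit{$\varepsilon$-admissible} for $f$ if
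\[
\E\big[e^{\ell(T)}\big]\le e^\varepsilon\qquad\text{for every minorant $\ell$ of $f$.}
\]
Equivalently, the Cram\'er transform $t\mapsto\sup_\theta(\theta t-\log\E e^{\theta T})$ is at least $f-\varepsilon$. We put
\[
\kappa_\varepsilon(\F):=\sup\big\{\E[c\,\varphi(T)]:\ \varphi\in\F,\ c>0,\ T\text{ is $\varepsilon$-admissible for }c\,\varphi\big\},
\qquad
\kappa(\F):=\lim_{\varepsilon\downarrow0}\kappa_\varepsilon(\F),
\]
and we abbreviate $\kappa(\varphi):=\kappa(\{\varphi\})$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\F$ be any non-empty family of generators, and $\kappa=\kappa(\F)$.\\
(a) For all $K,L\ge1$ there is $\varphi\in\F$ such that $\Phi(\bQ)=\sum_k\varphi(q_k)$ satisfies
\[
\rho(\Phi,L)\ \ge\ \frac{\kappa K-12\sqrt K}{\log L+4}.
\]
(b) In the regime \eqref{eq:regime}, for every $\F$-distance there is a method with $L$ linear queries which, with probability $1-o(1)$, finds $\widehat\bQ\in\bO$ with
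\[
\Phi(\bO)\ \le\ (\kappa+o(1))\,\frac K{\log L}\,\Phi(\widehat\bQ).
\]
Both $o(1)$ terms are uniform over all $\F$-distances and constraint sets.\\
Consequently, in the regime \eqref{eq:regime},
\begin{equation}\label{eq:main}
\rho_\F(K,L)=(\kappa(\F)+o(1))\,\frac K{\log L}.
\end{equation}
\end{theorem}

For generators which are quadratic near their zero, the constant varies only within a short interval.

\begin{proposition}\label{prop:range}
(a) Every family satisfies $\kappa(\F)\le1+\log2$.\\
(b) Equality holds for the generator $\varphi(t)=-\log(t(2-t))$ with domain $]0,2[$.\\
(c) If $\varphi(1+x)/x^2$ has a finite positive limit as $x\to0$, then $\kappa(\varphi)\ge\frac12$. Equality holds for $\varphi_2(t)=(t-1)^2/2$.
\end{proposition}

\begin{remark}
(a) Taking for $\F$ the family of all generators, we see that every distance \eqref{eq:Phi} can be maximized within the factor $(1+\log2+o(1))K/\log L$. No smaller constant works for all of them.\\
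(b) If $\kappa(\varphi)>0$, a bounded factor for $D_\varphi(\cdot,\mathbf 1)$, where $\mathbf 1=(1,\ldots,1)$, requires exponentially many replications in $K$. No tuning of \eqref{eq:BS} can avoid this, even on convex sets.\\
(c) If $\kappa(\F)=0$, then \eqref{eq:main} says only that the factor is $o(K/\log L)$. The main examples are settled in Section \ref{sec:lr}.
\end{remark}

\section{The Constant for $\varphi$-Divergences and Bregman Distances with Bare-Simulation Weights}\label{sec:weights}

\begin{condition}\label{cond}
The generator $\varphi$ has its zero at $1$, the interior of its domain is $]0,\infty[$, and:\\
(i) for every $c>0$, the function $c\,\varphi$ is the Cram\'er transform of a random weight $W_c$ whose moment generating function is finite near $0$;\\
(ii) $\varphi''(t)=\int e^{-\theta t}\,\sigma(d\theta)$ for all $t>0$, where $\sigma$ is a positive measure on $]0,\infty[$.
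\end{condition}

Part (i) is Condition 5 of \cite{BS2}, required for every total mass of $\bP$. Part (ii) makes the weights extremal among all admissible variables.

\begin{theorem}\label{thm:weights}
Under Condition \ref{cond},
\begin{equation}\label{eq:weights}
\kappa(\varphi)=\sup_{c>0}\ \E\big[c\,\varphi(W_c)\big].
\end{equation}
\end{theorem}

In view of the proof of Theorem \ref{thm:main}(a), this describes asymptotically hardest constraint sets. Each is the convex hull of a divergence ball and one further point, whose coordinates are $K$ independent BS weights.

\begin{example}\label{ex:power}
Consider the power generators $\varphi_\gamma(t)=\frac{t^\gamma-\gamma t+\gamma-1}{\gamma(\gamma-1)}$, with the limiting cases $\varphi_0(t)=t-1-\log t$ and $\varphi_1(t)=t\log t-t+1$. For $\gamma\le1$ they satisfy Condition \ref{cond}(i) by \cite[Table 1]{BS2}, and (ii) with $\sigma(d\theta)=\theta^{1-\gamma}d\theta/\Gamma(2-\gamma)$. The same holds for the Jensen--Shannon generator $t\log t+(t+1)\log\frac2{t+1}$, with $\sigma(d\theta)=(1-e^{-\theta})\,d\theta$. The resulting constants are listed in Table 1. The decimal value there is a numerical evaluation, at $c\approx1.34$.

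For $u>0$ one has $\varphi_\gamma(t)-\varphi_\gamma(u)-\varphi_\gamma'(u)(t-u)=u^\gamma\varphi_\gamma(t/u)$. Hence the ordinary and scaled Bregman power distances of \cite[Section IV]{BS2}, with a positive reference vector, are $\{\varphi_\gamma\}$-distances. They include $\sum_k\varphi_\gamma(q_k)$, so their worst-case constant is again $\kappa(\varphi_\gamma)$.
\end{example}

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|l|}\hline
generator & distance & weight $W_c$ & $\kappa(\varphi)$\\\hline
$\varphi_2$ & Pearson, squared $\ell_2$ & normal & $1/2$\\
$\varphi_1$ & Kullback--Leibler & $N_c/c$, \ $N_c\sim\mathrm{Poisson}(c)$ & $\sup_c\E[N_c\log(N_c/c)]\approx0.5802$\\
$\varphi_\gamma$, $0<\gamma<1$ & e.g.\ Hellinger & compound Poisson--gamma & $\sup_c\,c\,(1-\E W_c^\gamma)/(\gamma(1-\gamma))$\\
$\varphi_0$ & reverse KL, Itakura--Saito & gamma & $1$\\
$\varphi_\gamma$, $-1<\gamma<0$ & & tilted stable & $(1-1/\gamma)^\gamma$\\
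$\varphi_\gamma$, $\gamma\le-1$ & e.g.\ Neyman & tilted stable & $1/2$\\
see Example \ref{ex:power} & Jensen--Shannon & scaled negative binomial & formula \eqref{eq:weights}\\\hline
\end{tabular}\\[0.2cm]
\textbf{Table 1.} The leading constant in \eqref{eq:main} for some generators of \cite{BS2}.
\end{center}

\section{Finite-Budget Maximization with Constant-Component-Sum Side Constraint}\label{sec:simplex}

Let $\mathbb S^K$ be the probability simplex. A method which knows that $\bO\subset\mathbb S^K$ has additional information. For the generators of Table 1, this does not change the leading constant.

\begin{theorem}\label{thm:simplex}
Let $\varphi$ satisfy Condition \ref{cond}, or let $\varphi=\varphi_2$. Let $\bP=(1/K,\ldots,1/K)$, and admit in Definition \ref{def:method} only constraint sets $\bO\subset\mathbb S^K$ which contain $\bP$ in their interior relative to $\mathbb S^K$. In the regime \eqref{eq:regime}, the best attainable factor for $D_\varphi(\cdot,\bP)$ is $(\kappa(\varphi)+o(1))K/\log L$.
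\end{theorem}

For $\varphi_1$, the objective is $\log K$ minus the Shannon entropy of $\bQ$. Thus Theorem \ref{thm:simplex} gives the best factor for the largest entropy deficit in a convex set of distributions.

\section{Finite-Budget Maximization of Weighted $\ell_r$-Distances}\label{sec:lr}

\begin{theorem}\label{thm:lr}
Fix $r\in[1,\infty[$ and let $\Phi(\bQ)=(\sum_kw_k|q_k-p_k|^r)^{1/r}$, with arbitrary $w_k>0$ and $p_k\in\R$. In the regime \eqref{eq:regime},
\[
\rho(\Phi,L)=(1+o(1))\cdot
\begin{cases}
\big(K/(2\log L)\big)^{1/2},& 1\le r\le2,\\[2pt]
\big(\kappa^{(r)}K/\log L\big)^{1/r},& r\ge2,
\end{cases}
\]
where $\kappa^{(r)}:=\kappa(|\cdot|^r)\in[\frac12,1+\log2]$. The upper bounds use only linear queries.
\end{theorem}

We have no closed form for $\kappa^{(r)}$ when $r>2$, nor for $\kappa(\varphi_\gamma)$ when $\gamma>1$ and $\gamma\ne2$.

\section{Optimal Estimators of max and argmax}\label{sec:estim}

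Bare simulation draws random points. Our estimator draws random minorants $\ell_k$ of the summands $g_k$ of the objective, and maximizes $\sum_k\ell_k(q_k)$ by one linear query. The answer $\widehat\bQ$ satisfies
\begin{equation}\label{eq:cert}
\sum_kg_k(\widehat q_k)\ \ge\ \sum_k\ell_k(\widehat q_k)\ \ge\ \sum_k\ell_k(x_k)\qquad\text{for every }\bx\in\bO .
\end{equation}
So it suffices that one draw makes the right-hand side large at an unknown maximizer $\bx$. We use one law for maximizers whose value is spread over many coordinates, and another for those with heavy coordinates.

\subsection{Minorants for spread-out maximizers}

\begin{lemma}\label{lem:dual}
Let $\delta>0$, $A>0$ and $M:=1+2/\delta$. Let $g=c\,\varphi(\cdot/p)$ with $\varphi\in\F$ and $c,p>0$. There is a finitely supported probability measure $\eta$ on the minorants of $g$ such that
\[
M\int\big(e^{\ell(t)}-1\big)\,\eta(d\ell)\ \ge\ g(t)-\kappa_\delta(\F)-\delta\qquad\text{whenever }g(t)\le A .
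\]
\end{lemma}

The number $M$ depends neither on $g$ nor on $A$. This is the source of the uniformity in Theorem \ref{thm:main}(b).

\subsection{Minorants for maximizers with heavy coordinates}

Let $g_1,\ldots,g_K$ be generators, and let $\delta\in\,]0,1]$, $A\ge1$ and $0<G\le\delta K/8$. The \textit{window law} is defined as follows. Put each index into a set $I$ independently with probability $8G/(\delta K)$. If $I\neq\emptyset$, draw $(v_k)_{k\in I}$ uniformly from the integer vectors with $\sum_k|v_k|=\lceil G/A\rceil$. For $v_k\ne0$, look for an interior point of $\dom g_k$ where $g_k=A|v_k|$, to the right of the zero of $g_k$ if $v_k>0$ and to the left if $v_k<0$. If there is one, let $\ell_k$ be a tangent of $g_k$ there. All remaining $\ell_k$ are $0$.

\begin{lemma}\label{lem:heavy}
Suppose that the values $y_k:=g_k(x_k)$ are all less than $G$ and that $\sum_{k:\,y_k>A}y_k\ge\delta K$. Under the window law,
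\[
\Pi\Big[\sum_k\ell_k(x_k)\ge G\Big]\ \ge\ \frac14\Big(\frac{200A}\delta\Big)^{-2G/A}.
\]
\end{lemma}

\subsection{The estimator}

Fix $\delta\in\,]0,\frac14[$. Put $M:=1+2/\delta$, $\bar\kappa:=\kappa_\delta(\F)+4\delta$ and $m:=(1-3\delta)\log L$. Choose $A\ge M$, depending only on $\delta$, with $2\log(200A/\delta)\le A$. The following steps are well defined for large $K$ in the regime \eqref{eq:regime}.

\begin{enumerate}
\item[(E1)] Maximize and minimize each coordinate over $\bO$. Let $\Phi_0$ be the largest value of $\Phi$ at the $2K$ answers. If $\Phi_0=0$, go to (E3).
\item[(E2)] Repeat the following $L-2K$ times independently. Draw an integer $i$ uniformly with $0\le i\le\log K/\log(1+\delta)$. Put $s:=\bar\kappa K(1+\delta)^{-i}/\Phi_0$ and $g_k:=s\,w_k\varphi_k(\cdot/p_k)$. Toss a fair coin to choose between two ways of drawing $(\ell_k)$:
\begin{itemize}
\item use the window law with $G=m$;
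\item draw $j$ uniformly from $\{1,\ldots,\lceil mM/\delta\rceil\}$; then, independently for each $k$, with probability $j/K$ draw $\ell_k$ from the measure $\eta_k$ that Lemma \ref{lem:dual} gives for $g_k$, and otherwise put $\ell_k=0$.
\end{itemize}
Maximize $\sum_k\ell_k(q_k)$ over $\bO$.
\item[(E3)] Return the answer $\widehat\bQ$ with the largest value of $\Phi$, and $\widehat\Phi:=\Phi(\widehat\bQ)$.
\end{enumerate}

\begin{proposition}\label{prop:estim}
In the regime \eqref{eq:regime}, the following holds for all large $K$, uniformly over $\F$-distances, constraint sets and points $\bx\in\bO$. With probability at least $1-\exp(-L^\delta/3)$,
\[
\Phi(\bx)\ \le\ \frac{(1+\delta)\,\bar\kappa}{(1-\delta)(1-3\delta)}\cdot\frac K{\log L}\cdot\Phi(\widehat\bQ).
\]
\end{proposition}

\begin{remark}
(a) We count only queries. The cost of computing the one-dimensional measures $\eta_k$, which does not involve any query, is not analysed.\\
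(b) The proof uses only that the answer to each linear query lies in $\bO$ and is at least as good as $\bx$. Suppose that $\bO$ lies between two given concentric balls with radii $r_0<R_0$, and let $\bO'$ be $\bO$ shrunk by the factor $1-\alpha$ towards their centre. Such an answer can then be computed for all $\bx\in\bO'$ from a number of membership queries which is polynomial in $K$ and $\log(R_0/(\alpha r_0))$ \cite[Section 4.3]{GLS}. If this logarithm is polynomial in $K$ and $\log L/\log K\to\infty$, membership queries alone therefore give the factor of Theorem \ref{thm:main}(b) relative to $\Phi(\bO')$.
\end{remark}

\appendices
\section{Proofs}\label{app}

We begin with four auxiliary statements.

\begin{lemma}\label{lem:tail}
If $T$ is $\varepsilon$-admissible for a generator $f$, then $\Pi[f(T)>y]\le2e^{\varepsilon-y}$ for all $y>0$. Consequently $f(T)<\infty$ almost surely, $\E f(T)\le1+\log2+\varepsilon$, and $\E f(T)^2\le4e^\varepsilon$.
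\end{lemma}

\pf{Proof.} Write $\{f\le y\}=[u_-,u_+]$, and let $t>u_+$. Since $f$ is the supremum of its minorants, one of them satisfies $\ell(t)>y$. It is nonpositive at the zero of $f$, hence increasing. Markov's inequality gives $\Pi[T\ge t]\le e^{\varepsilon-y}$. Let $t\downarrow u_+$, and argue in the same way to the left of $u_-$. The moment bounds follow by integrating the tail bound $\min(1,2e^{\varepsilon-y})$.\eop

\begin{lemma}\label{lem:chernoff}
Let $\bT=(T_1,\ldots,T_n)$ have independent components which are $\varepsilon$-admissible for $f$. Put $F(\mathbf t):=\sum_kf(t_k)$, and let $\tau>0$. If $H$ is an increasing countable union of closed convex sets and is disjoint from $\{F\le\tau\}$, then $\Pi[\bT\in H]\le e^{n\varepsilon-\tau}$.
\end{lemma}

\pf{Proof.} We may assume that $H$ is closed, convex and non-empty. As $\{F\le\tau\}$ is compact and convex, there is $\bh$ with $\max_{F\le\tau}\langle\bh,\cdot\rangle<\inf_H\langle\bh,\cdot\rangle$. The convex conjugate $F^*$ is finite near $0$, so Lagrange duality \cite[Theorem 13.5]{Ro} gives
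\[
\max_{F\le\tau}\langle\bh,\cdot\rangle=\inf_{\lambda>0}\lambda\big(\tau+F^*(\bh/\lambda)\big).
\]
Hence for some $\lambda>0$ the minorants $\ell_k(t):=h_kt/\lambda-f^*(h_k/\lambda)$ satisfy $\sum_k\ell_k(t_k)\ge\tau$ on $H$. Apply Markov's inequality to $\prod_ke^{\ell_k(T_k)}$.\eop

\begin{lemma}\label{lem:hide}
Let $\bB$ be a constraint set with $\Phi(\bB)>0$, and let $\bX$ be a random point of $\dom\Phi$. Suppose that $\Pi[\Phi(\bX)\ge v]\ge\frac34$, and that $\Pi[\bX\notin H]\le\frac1{20L}$ for every closed half-space $H\supset\bB$. If an $L$-method attains the factor $\rho$ on $\bB$ and on all the sets $\bO_\bX:=\operatorname{conv}(\bB\cup\{\bX\})$, then $\rho\ge v/\Phi(\bB)$.
\end{lemma}

\pf{Proof.} Fix a tie-breaking rule for $\bB$. On $\bO_\bX$, give the same answer as on $\bB$ whenever it is valid. Run the method on $\bB$, with internal randomness independent of $\bX$, and assign half-spaces to its queries. A linear query $\bh\neq\mathbf0$ gets $\{\langle\bh,\cdot\rangle\le\max_\bB\langle\bh,\cdot\rangle\}$. A membership query outside $\bB$ gets a closed half-space which contains $\bB$ but not the query point. The answers to all other queries are valid for $\bO_\bX$ in any case.

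With probability at least $\frac{19}{20}$, the point $\bX$ lies in all these half-spaces. Then so does $\bO_\bX$, and the run on $\bO_\bX$ with the same randomness has the same answers and the same output. Since $\frac13+\frac13+\frac1{20}+\frac14<1$, with positive probability both runs succeed, their outputs agree and $\Phi(\bX)\ge v$. On this event $v/\rho\le\widehat\Phi\le\Phi(\bB)$.\eop

\begin{lemma}\label{lem:gauss}
Let the generators $f_n$ vanish at $0$ and converge to $x^2/2$ uniformly on compact sets. If $X_n$ is $\varepsilon_n$-admissible for $f_n$ and $\varepsilon_n\to0$, then $\limsup_n\E f_n(X_n)\le\frac12$.
\end{lemma}

\pf{Proof.} By Lemma \ref{lem:tail}, the variables $f_n(X_n)$ are uniformly integrable and the $X_n$ are tight. Along any subsequence with a limit $X$ in law, $\E f_n(X_n)\to\E X^2/2$. Tangents of $f_n$ at a fixed point $\theta$ converge to $x\mapsto\theta x-\theta^2/2$. Fatou's lemma gives $\E e^{\theta X}\le e^{\theta^2/2}$ for all $\theta$. Thus $1+\theta^2\E X^2/2\le\E\cosh(\theta X)\le e^{\theta^2/2}$, and letting $\theta\to0$ yields $\E X^2\le1$.\eop

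\pf{Proof of Theorem \ref{thm:main}(a).} By Lemma \ref{lem:tail}, $\kappa$ is finite. Since $\kappa_{1/K}(\F)\ge\kappa$, there are $\varphi\in\F$, $c>0$ and a $\frac1K$-admissible $T$ for $f:=c\,\varphi$ with $\E f(T)\ge\kappa-1/K$. Multiplying the objective by $c$ does not change the factor, so we work with $F(\bQ)=\sum_kf(q_k)$.

Let $\bX$ consist of $K$ independent copies of $T$, and let $\bB:=\{F\le\log L+4\}$. By Lemma \ref{lem:chernoff}, the complement of a closed half-space containing $\bB$ has probability at most $e^{-3}/L<1/(20L)$. By Lemma \ref{lem:tail}, the variance of $F(\bX)$ is at most $4eK<11K$. Chebyshev's inequality shows that $F(\bX)\ge\kappa K-1-11\sqrt K\ge\kappa K-12\sqrt K$ with probability at least $\frac{10}{11}$. Now apply Lemma \ref{lem:hide}.\eop

\pf{Proof of Proposition \ref{prop:range}.} Part (a) follows from Lemma \ref{lem:tail}.

(b) Let $0<c\le1$, and let $Y-\log2$ be standard exponential. Let $T$ equal $e^{-Y/c}$ or $2-e^{-Y/c}$, according to an independent fair coin. Then $c\,\varphi(T)\ge Y-c\log2$, so $\E[c\,\varphi(T)]\ge1+\log2-c\log2$. Moreover, $\Pi[T\le t]\le t^c$ for all $t>0$. Therefore
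\[
\E e^{-\theta T}\le\Gamma(1+c)\,\theta^{-c}\le\theta^{-c}\qquad\text{for }\theta>0 .
\]
Every minorant of $c\,\varphi$ lies below a tangent. By symmetry it suffices to consider the tangent $\ell$ at a point $u\in\,]0,1]$. Its slope is $-\theta$ with $\theta=c(\frac1u-\frac1{2-u})\in[0,c/u]$, and $\ell(t)\le-c\log u+c-\theta t$. If $u\ge\frac12$, then $\E e^{\ell(T)}\le(2e)^c$. If $u\le\frac12$, then $u\theta\ge c/2$, and $\E e^{\ell(T)}\le e^c(u\theta)^{-c}\le(2e/c)^c$. So $T$ is $c\log(2e/c)$-admissible for $c\,\varphi$. Let $c\to0$.

(c) Let $\varphi(1+x)/x^2\to v$, and let $T=1\pm a$ with equal probabilities. Since $\cosh\theta\le e^{\theta^2/2}$, the Cram\'er transform of $T$ is at least $(t-1)^2/(2a^2)$. It is infinite outside $[1-a,1+a]$. For fixed $\alpha\in\,]0,1[$ and small $a$, the variable $T$ is therefore $0$-admissible for $c\,\varphi$ with $c=\alpha/(2va^2)$. As $a\to0$, $\E[c\,\varphi(T)]\to\alpha/2$. This gives $\kappa(\varphi)\ge\frac12$. Every multiple of $\varphi_2$ becomes $x^2/2$ after an affine substitution, so $\kappa(\varphi_2)\le\frac12$ by Lemma \ref{lem:gauss}.\eop

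\pf{Proof of Theorem \ref{thm:weights}.} Denote the right-hand side of \eqref{eq:weights} by $\kappa^*$. The weight $W_c$ has mean $1$ and cumulant generating function $(c\,\varphi)^*$. It is $0$-admissible for $c\,\varphi$, so $\kappa(\varphi)\ge\kappa^*$. For integer $c$, it is distributed as the average of $c$ independent copies of $W_1$, whose variance is $1/\varphi''(1)$. The central limit theorem and Fatou's lemma give $\kappa^*\ge\frac12$.

For the converse, choose $\varepsilon_n\to0$ and $\varepsilon_n$-admissible $T_n$ for $c_n\varphi$ such that $Y_n:=c_n\varphi(T_n)$ satisfies $\E Y_n\to\kappa(\varphi)$. We may assume that $c_n\to c\in[0,\infty]$. If $c=\infty$, Lemma \ref{lem:gauss} applies to $X_n=\sqrt{c_n\varphi''(1)}\,(T_n-1)$ and gives $\kappa(\varphi)\le\frac12\le\kappa^*$.

Now let $c<\infty$. By Lemma \ref{lem:tail}, the $Y_n$ are uniformly integrable, $T_n\ge0$, and $\mu_n:=\E T_n$ is finite. Jensen's inequality gives $\ell(\mu_n)\le\varepsilon_n$ for every minorant of $c_n\varphi$. Hence
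\begin{equation}\label{eq:mean}
c_n\varphi(\mu_n)\le\varepsilon_n .
\end{equation}
By convexity, $c_n(\mu_n-1)\le\alpha c_n+\alpha\varepsilon_n/\varphi(1+\alpha)$ for every $\alpha>0$. It follows that $c_n(\mu_n-1)^+\to0$.

We next show that
\begin{equation}\label{eq:far}
\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \E\big[Y_n1_{\{T_n>R\}}\big]=0 .
\end{equation}
For $c>0$ this follows from uniform integrability, because $T_n>R\geq1$ implies $Y_n\ge c_n\varphi(R)$. For $c=0$, fix $\alpha>0$ and define $u_n>1$ by $c_n\varphi(u_n)=\alpha$. Then $u_n\to\infty$. Since $\varphi''$ is nonincreasing, so is $\varphi(1+x)/x^2$ for $x>0$. Thus \eqref{eq:mean} implies $(\mu_n-1)^+\le\sqrt{\varepsilon_n/\alpha}\,(u_n-1)$ for large $n$, and $\Pi[T_n>u_n]\le\mu_n/u_n\to0$. So $Y_n1_{\{T_n>1\}}$ tends to $0$ in probability, hence in mean. This proves \eqref{eq:far}.

Integrating Condition \ref{cond}(ii) twice gives
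\[
\varphi(t)=\int k_\theta(t)\,\sigma(d\theta),\qquad k_\theta(t):=\theta^{-2}\big(e^{-\theta t}-e^{-\theta}+\theta e^{-\theta}(t-1)\big)\in\big[0,\tfrac12(t-1)^2\big].
\]
This holds for $t>0$, and for $t=0$ by monotone convergence. Admissibility means that $\E e^{-\theta T_n}\le e^{\varepsilon_n}\E e^{-\theta W_{c_n}}$. Consequently
\[
\E k_\theta(T_n)\le e^{\varepsilon_n}\E k_\theta(W_{c_n})+\theta^{-2}e^{-\theta}\big(e^{\varepsilon_n}-1+\theta(\mu_n-1)^+\big).
\]
Fix $\theta_0>0$, multiply by $c_n$ and integrate over $[\theta_0,\infty[$. Since $\int e^{-\theta}\sigma(d\theta)=\varphi''(1)<\infty$, this part contributes at most $\kappa^*+o(1)$ to $\E Y_n$. For $R\ge1$, the part $]0,\theta_0[$ contributes at most
\[
\tfrac12c_nR^2\,\sigma(]0,\theta_0[)+\E\big[Y_n1_{\{T_n>R\}}\big].
\]
Let $n\to\infty$, then $\theta_0\to0$, and then $R\to\infty$. By \eqref{eq:far} we obtain $\kappa(\varphi)\le\kappa^*$.\eop

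\pf{Proof of the entries of Table 1.} The first row is Proposition \ref{prop:range}(c). The rows with $0<\gamma\le1$ are \eqref{eq:weights}, simplified by $\E W_c=1$. For $\gamma=0$, the weight is gamma distributed with shape and rate $c$. Thus $\E[c\,\varphi_0(W_c)]=c(\log c-\psi(c))$, where $\psi=\Gamma'/\Gamma$. This equals $1+c(\log c-\psi(c+1))$, which is less than $1$ and tends to $1$ as $c\to0$.

Let $\gamma=-b<0$. Computing the conjugate of $\varphi_\gamma$ shows that $\E e^{-c\theta W_c}=e^{-cu}$, where $\theta=\theta(u):=\int_0^u(1+bv)^{1/b}dv$ and $u\geq0$. Integration by parts gives
\[
\E W_c^{-b}=\frac{c^b}{\Gamma(b)}\int_0^\infty\theta^{b-1}\,\E e^{-c\theta W_c}\,d\theta
=\frac{c^{b+1}}{\Gamma(b+1)}\int_0^\infty\theta(u)^be^{-cu}\,du=\E h(V).
\]
Here $V$ is gamma distributed with shape $b+1$ and rate $c$, and
\[
h(u):=\Big(\int_0^1(1+buv)^{1/b}\,dv\Big)^b .
\]
If $V'$ is gamma distributed with shape $b+2$ and rate $c$, it follows that
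\[
\E[c\,\varphi_\gamma(W_c)]=\frac{c\,(\E h(V)-1)}{b(b+1)}=\E\Big[\frac{h(V')-1}{bV'}\Big].
\]
By Minkowski's inequality and its reverse form, $h$ is convex for $b\le1$ and concave for $b\ge1$. Since $h(0)=1$, the function $(h(u)-1)/(bu)$ is monotone. Its limits at $0$ and $\infty$ are $\frac12$ and $(b/(b+1))^b$, and the expectation approaches them as $c\to\infty$ and $c\to0$. Therefore $\kappa(\varphi_\gamma)=\max\{\frac12,(1-1/\gamma)^\gamma\}$. The second term is the larger one exactly for $\gamma>-1$.\eop

\pf{Proof of Lemma \ref{lem:dual}.} The set $S:=\{g\le A\}$ is compact, and $g$ is continuous on it. For a probability measure $\nu$ on $S$ and a finitely supported probability measure $\eta$ on the minorants, put
\[
\Psi(\nu,\eta):=\int g\,d\nu-M\iint(e^{\ell(t)}-1)\,\eta(d\ell)\,\nu(dt).
\]
This is affine in each variable, and continuous in $\nu$ on a weakly compact convex set. For such a function, $\inf_\eta\max_\nu\Psi=\max_\nu\inf_\eta\Psi$ by Fan's minimax theorem \cite{Fan}.

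Fix $\nu$, and let $a:=\sup_\ell\int e^\ell\,d\nu$. Since $0$ is a minorant, $a\in[1,e^A]$. We have $\inf_\eta\Psi=\int g\,d\nu-M(a-1)$. If $a\le e^\delta$, this is at most $\kappa_\delta(\F)$ by Definition \ref{def:kappa}. Otherwise $a-1>\delta$, and Lemma \ref{lem:tail} gives
\[
\int g\,d\nu\le1+\log2+\log a\le2+(a-1)\le M(a-1).
\]
So the minimax value is at most $\kappa_\delta(\F)$. Choose $\eta$ within $\delta$ of the infimum, and take for $\nu$ the point masses.\eop

\pf{Proof of Lemma \ref{lem:heavy}.} The hypotheses imply $A<G$, so $j:=\lceil G/A\rceil\le2G/A$. Let $Y$ be the sum of those $y_k$ with $k\in I$ and $y_k>A$. Then $\E Y\ge8G$ and $\operatorname{Var}Y\le G\,\E Y$. By Chebyshev's inequality, $\Pi[Y<4G]\le\frac12$. By Markov's inequality, $\Pi[|I|>32G/\delta]\le\frac14$. Thus, with probability at least $\frac14$, we have $Y\ge4G$ and $|I|\le32Aj/\delta$. Fix such a set $I$.

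For $y_k>A$ one has $\lceil y_k/A\rceil-1\ge y_k/(2A)$, and $Y/(2A)\ge j$. Hence there is an integer vector $(v_k)_{k\in I}$ with $\sum_k|v_k|=j$ and the following property: whenever $v_k\ne0$, we have $A|v_k|<y_k$, and the sign of $v_k$ is the side on which $x_k$ lies. For this vector, each required tangent point exists and lies strictly between the zero of $g_k$ and $x_k$. So $\ell_k(x_k)\ge A|v_k|$, and $\sum_k\ell_k(x_k)\ge Aj\ge G$. The number of vectors from which we draw is at most
\[
2^j\binom{|I|+j}j\le\Big(2e\Big(1+\frac{32A}\delta\Big)\Big)^j\le\Big(\frac{200A}\delta\Big)^{2G/A}.\qquad\blacksquare
\]

\pf{Proof of Proposition \ref{prop:estim} and of Theorem \ref{thm:main}(b).} All implied constants depend only on $\delta$.

\textit{Step 1: the scale.} The number $x_k$ lies between the $k$-th coordinates of two answers in (E1). By convexity, the $k$-th summand of $\Phi(\bx)$ is at most $\Phi_0$. If $\Phi(\bx)\le\Phi_0$, we are done, because the claimed factor tends to infinity. Otherwise $\Phi_0<\Phi(\bx)\le K\Phi_0$, and one of the $O(\log K)$ scales in (E2) satisfies
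\[
\bar\kappa K\le s\,\Phi(\bx)\le(1+\delta)\bar\kappa K .
\]
Fix this scale, and put $y_k:=g_k(x_k)$. It suffices to show that $s\,\Phi(\widehat\bQ)\ge(1-\delta)m$. If some $y_k\ge m$, this already holds after (E1). We therefore assume that all $y_k<m$. Call $k$ \textit{heavy} if $y_k>A$, and \textit{light} otherwise.

\textit{Step 2: the heavy $y_k$ sum to at least $\delta K$.} By Lemma \ref{lem:heavy} and the choice of $A$, a draw from the window law gives $\sum_k\ell_k(x_k)\ge m$ with probability at least $e^{-m}/4$.

\textit{Step 3: the heavy $y_k$ sum to less than $\delta K$.} There are then at most $\delta K/A\le\delta K/M$ heavy indices. Put $a_k:=\int e^{\ell(x_k)}\eta_k(d\ell)\in[0,e^A]$ for light $k$, and $a_k:=0$ for heavy $k$. Lemma \ref{lem:dual} gives
\[
M\sum_{k\text{ light}}(a_k-1)\ge(\bar\kappa-\delta)K-(\kappa_\delta(\F)+\delta)K=2\delta K,
\qquad\text{hence}\qquad\sum_{k=1}^K(a_k-1)\ge\frac{\delta K}M .
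\]
Define
\[
J:=\frac1K\sum_{k\text{ light}}\int\ell(x_k)\,e^{\ell(x_k)}\,\eta_k(d\ell).
\]
Since $ze^z\ge e^z-1$, we have $\delta/M\le J\le Ae^A$. So $j:=\lceil m/J\rceil$ is one of the $O(m)$ values available in (E2). Fix this value, and put $\pi:=j/K$. By \eqref{eq:regime}, $\pi\to0$ and $m\to\infty$.

Let $Z:=\sum_k\ell_k(x_k)$, and let $E$ be the event that no heavy index is selected for a draw from $\eta_k$. Define a new law by $d\widetilde\Pi:=N^{-1}e^Z1_E\,d\Pi$. Its normalizing constant is $N=\prod_k(1+\pi(a_k-1))$. From $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$ we get
\[
\log N\ge\pi K\big(\delta/M-\pi e^{2A}\big)\ge0\qquad\text{for large }K .
\]
Under $\widetilde\Pi$, the $\ell_k$ are independent and those with heavy $k$ vanish. For light $k$ and $d\in\{1,2\}$,
\[
\widetilde\E\big[\ell_k(x_k)^d\big]=\frac{\pi}{1+\pi(a_k-1)}\int\ell(x_k)^d\,e^{\ell(x_k)}\,\eta_k(d\ell).
\]
The functions $ze^z$ and $z^2e^z$ are bounded on $]-\infty,A]$. Hence, under $\widetilde\Pi$, the variable $Z$ has mean $jJ+O(j^2/K)=(1+o(1))m$ and variance $O(m)$. For large $K$, Chebyshev's inequality gives $\widetilde\Pi[|Z-m|\le\delta m]\ge\frac12$. Changing back to $\Pi$,
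\[
\Pi[Z\ge(1-\delta)m]\ \ge\ \tfrac12Ne^{-(1+\delta)m}\ \ge\ \tfrac12e^{-(1+\delta)m}.
\]

\textit{Step 4: repetition.} One round of (E2) chooses the required scale, law and value of $j$ with probability at least of order $1/(m\log K)$. Also $(1+\delta)m\le(1-2\delta)\log L$ and $m\log K\le(\log L)^2$. By \eqref{eq:cert}, for large $K$ each round yields an answer with $s\,\Phi\ge(1-\delta)m$ with probability at least $L^{\delta-1}$. There are at least $L/3$ independent rounds. This proves the proposition.

For Theorem \ref{thm:main}(b), let $\bx$ be a maximizer and let $\delta$ tend to $0$ sufficiently slowly.\eop

\pf{Proof of Theorem \ref{thm:simplex}.} The upper bound is a special case of Theorem \ref{thm:main}(b). For the lower bound, write $\kappa=\kappa(\varphi)$ and fix a small $\delta>0$. Choose $c>0$ and a $0$-admissible $T\ge0$ for $c\,\varphi$, with mean $1$ and finite variance, such that $\E[c\,\varphi(T)]\ge\kappa-\delta$. Under Condition \ref{cond}, Theorem \ref{thm:weights} provides $T=W_c$. For $\varphi_2$, take $c=1$ and $T$ uniform on $\{0,2\}$.

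In the coordinates $t_k=Kq_k$, the objective is a positive multiple of $F(\mathbf t):=\sum_kc\,\varphi(t_k)$ on $K\cdot\mathbb S^K$. Let $n:=\lfloor(1-\delta)K\rfloor$ and
\[
C:=\Big\{\mathbf u\in[0,\infty[^n:\ \Big|\sum_k(u_k-1)\Big|\le4\sqrt{K\operatorname{Var}T}\Big\}.
\]
Let $\iota:\R^n\to\R^K$ be the affine map which appends $K-n$ equal coordinates so that the total sum is $K$. For $\mathbf u\in C$, the appended coordinates are $1+O(K^{-1/2})$. Since $\varphi(1+x)=O(x^2)$, they contribute at most a constant $C_0=C_0(\delta,c,T,\varphi)$ to $F$. For large $K$ they are also positive.

Put $\tau:=\log L+3$ and $\bB:=\{\mathbf t\in K\cdot\mathbb S^K:F(\mathbf t)\le\tau+C_0\}$. This set contains $\mathbf 1$ in its relative interior. Let $\bT$ consist of $n$ independent copies of $T$. Put $\bX:=\iota(\bT)$ if $\bT\in C$, and $\bX:=\mathbf 1$ otherwise.

Let $H\supset\bB$ be a closed half-space. Every $\mathbf u\in C$ with $\sum_kc\,\varphi(u_k)\le\tau$ is mapped into $\bB$. Thus Lemma \ref{lem:chernoff} applies to $\{\mathbf u\in C:\iota(\mathbf u)\notin H\}$ and gives $\Pi[\bX\notin H]\le e^{-\tau}<1/(20L)$. By Chebyshev's inequality and the law of large numbers, $F(\bX)\ge(\kappa-2\delta)n$ with probability at least $\frac{15}{16}-o(1)$. Lemma \ref{lem:hide} shows that every attainable factor is at least $(\kappa-2\delta)n/(\log L+3+C_0)$. Let $K\to\infty$ and then $\delta\to0$.\eop

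\pf{Proof of Theorem \ref{thm:lr}.} After an affine change of each coordinate, $\Phi=\|\cdot\|_r$. A uniform random sign has Cram\'er transform at least $x^2/2$, and this transform is infinite outside $[-1,1]$. So the sign is $0$-admissible for $|x|^r/2$ if $r\ge2$, which gives $\kappa^{(r)}\ge\frac12$. The case $r\ge2$ now follows from Theorem \ref{thm:main}, applied to $\Phi^r$.

Let $1\le r<2$. For the lower bound, let $\bX$ consist of independent uniform signs, and let $\bB$ be the Euclidean ball of radius $\sqrt{2\log L+6}$. Then $\Phi(\bX)=K^{1/r}$ and $\Phi(\bB)=K^{1/r-1/2}\sqrt{2\log L+6}$. Lemma \ref{lem:chernoff} with $f(x)=x^2/2$ and Lemma \ref{lem:hide} give $\rho(\Phi,L)\ge\sqrt{K/(2\log L+6)}$.

For the upper bound, fix $\delta\in\,]0,\frac14[$ and put
\[
m:=(1-3\delta)\log L,\qquad A:=K/m,\qquad\lambda:=\sqrt{2m/K},\qquad G:=K\lambda^r=o(K).
\]
Run (E1)--(E3) for $\Phi^r$, with $\bar\kappa$ replaced by $1$ and with these values of $A$ and $G$ in the window law. Replace the second option in (E2) by a linear query with a vector $\mathbf S$ of independent uniform signs. Let $\bx$ be a maximizer. As in Step 1 above, either (E1) already suffices, or one of the scales lets us assume, after rescaling, that $K\le\sum_ky_k\le(1+\delta)K$ and $y_k:=|x_k|^r<G$ for all $k$. We look for an answer with $\Phi^r\ge(1-\delta)^rG$.

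Suppose that the $y_k$ exceeding $A$ sum to at least $\delta K$. Since $G/A=m(2/A)^{r/2}$ and $A\to\infty$, Lemma \ref{lem:heavy} gives such an answer with probability $e^{-o(m)}$.

Otherwise the light indices, i.e.\ those with $y_k\le A$, have $\sum_{\text{light}}y_k\ge(1-\delta)K$. Let $\widetilde\Pi$ be the law under which their signs are independent with means $\beta_k:=\lambda\,\mathrm{sgn}(x_k)|x_k|^{r-1}$. We have $|\beta_k|\le\sqrt2\,A^{1/2-1/r}\to0$. Since $2r-2\le r$, Jensen's inequality gives $\sum\beta_k^2\le2(1+\delta)m$. Under $\widetilde\Pi$, the log-likelihood ratio $\sum\log(1+\beta_kS_k)$ thus has mean at most $(1+\delta+o(1))m$ and variance $O(m)$. It exceeds $(1+2\delta)m$ with probability $o(1)$.

Under $\widetilde\Pi$, the sum $\sum_{\text{light}}S_kx_k$ has mean $\lambda\sum_{\text{light}}y_k\ge(1-\delta)\lambda K$. Let $U$ be this sum minus its mean. Once all $\beta_k^2\le\frac13$, each summand has kurtosis at most $3$, and hence $\widetilde\E U^4\le3(\widetilde\E U^2)^2$. By the H\"older and Cauchy--Schwarz inequalities,
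\[
\big(\widetilde\E U^2/3\big)^{1/2}\le\widetilde\E|U|=2\,\widetilde\E U^+\le2\big(\widetilde\E U^2\cdot\widetilde\Pi[U\ge0]\big)^{1/2}.
\]
So $\widetilde\Pi[U\ge0]\ge\frac1{12}$. Under $\Pi$, the contribution of the heavy indices is independent and symmetric. Changing back to $\Pi$, we find for large $K$ that
\[
\Pi\big[\langle\mathbf S,\bx\rangle\ge(1-\delta)\lambda K\big]\ \ge\ \tfrac1{30}\,e^{-(1+2\delta)m}\ \ge\ \tfrac1{30}\,L^{\delta-1}.
\]
On this event, H\"older's inequality shows that the answer $\bQ$ to the query satisfies $\|\bQ\|_r^r\ge K^{1-r}\langle\mathbf S,\bx\rangle^r\ge(1-\delta)^rG$.

The required scale and option are chosen with probability at least of order $1/\log K$. So in both cases one of the at least $L/3$ rounds succeeds with probability $1-o(1)$. The attained factor is at most $\frac{(1+\delta)^{1/r}}{1-\delta}\sqrt{K/(2m)}$. Let $\delta\to0$.\eop

\end{document}
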